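# A Short Proof of the Implicit Bias of Gradient Descent for Non-Homogeneous Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025) proved three properties of gradient flow (GF) and gradient descent (GD) on a near-homogeneous definable network under exponential loss. Once the data are strongly separated, a modified margin improves, the parameters converge in direction, and the limit satisfies the Karush–Kuhn–Tucker (KKT) conditions of a margin maximization problem. We give a short proof of all three under the same hypotheses, including the rates, nonsmooth networks for GF, and arbitrary stepsizes for GD. The proof rests on two observations. First, the margin gap plus the reciprocal of the parameter norm is a potential whose slope can be controlled by differentiating along one definable curve. This replaces two unbounded Kurdyka–Łojasiewicz inequalities and the case analysis that joins them. Second, a GD step is exactly a tangential step followed by a dilation, and dilations never decrease the modified margin. GD therefore satisfies the same four inequalities as GF, and one argument covers both.

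## 1 Introduction

When a network separates its training data, minimizing the exponential loss sends its parameters to infinity. The *implicit bias* problem asks in which direction they go. For linear predictors the answer is the maximum margin direction (Soudry et al., 2018). For homogeneous definable networks, GF converges in direction to a KKT point of a margin maximization problem (Lyu and Li, 2020; Ji and Telgarsky, 2020).

Cai et al. (2025) extended this picture to *near-homogeneous* networks, which may have biases, residual connections and non-homogeneous activations. They also treated GD with large stepsizes. Their proof imports two unbounded Kurdyka–Łojasiewicz (KL) inequalities from Ji and Telgarsky (2020) and goes through approximate KKT points. It is then carried out a second time, with discretization errors, for GD.

**Contributions.** We reprove their implicit bias result in full (their Theorems 3.2, 3.4, 3.5, 6.1 and 6.2), with three simplifications.

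1. *Directional convergence follows from one potential and one curve.* We cite no KL inequality. We also do not split into cases according to the sizes of the radial and spherical parts of a gradient.
2. *GD requires one additional lemma, about a single step.* The lemma shows that the GF margin is already monotone along GD. This removes the analysis of a corrected margin, the induction over interpolated iterates, and the separate discrete proofs of the rates, directional convergence and KKT convergence.
3. *The KKT multipliers are rescaled limits of softmax weights.* Compactness of the simplex replaces the theory of approximate KKT points.

Besides calculus, we use only the chain rules and the basic facts of o-minimal geometry stated in Appendix A.

**Notation.** For a parameter $\theta\in\mathbb R^N$, let $\rho=\|\theta\|$ be its Euclidean norm and, if $\theta\neq0$, let $u=\theta/\rho$. For a vector $g$, let $g_\perp=g-\langle g,u\rangle u$. A subscript $t$ denotes evaluation at time $t$. We write $X_t\asymp Y_t$ if $X_t/Y_t$ lies between two positive constants for all sufficiently large $t$.

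### 1.1 Related Works

**Homogeneous Networks.** From Lyu and Li (2020) we take the smoothed margin, the polar decomposition of the dynamics, the integration that gives the rates, and the selection of times at which the gradient is almost radial. Ji and Telgarsky (2020) introduced o-minimal methods to prove directional convergence for these networks. Schechtman and Schreuder (2025) view normalized stochastic subgradient iterates as a discretized flow on the sphere and identify their limit points as critical points of the margin. Our KKT argument shares that viewpoint.

**Non-homogeneous Networks.** Cai et al. (2024) proved margin improvement for near-1-homogeneous predictors. The assumptions, modified margins and theorems below are due to Cai et al. (2025). The radial estimates in our Lemma C.1 also appear, in another form, in their analysis.

**Gradient Trajectories of Definable Functions.** Following a definable curve through points of nearly minimal slope is the method of Kurdyka (1998). Perturbing a normalized function by a power of the radius comes from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński (2000); see Grandjean (2007) for trajectories at infinity. Passing to discrete time by concavity is standard (Absil et al., 2005). What we add is that, for the modified margin, the perturbation $1/\rho$ lets Kurdyka's argument run directly in the bounded variables $(u,\rho^{-1/2})$.

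Recently, Do, Jentzen and Kuckuck (2026a,b) proved finite spherical length and non-oscillation for gradient trajectories of arbitrary definable $C^1$ potentials. Their results imply Theorem 3.2 below when the network is $C^1$. They need no homogeneity and have much longer proofs. They are stated for differentiable potentials in continuous time, whereas we also need Clarke flows and GD, and we do not use them.

## 2 Preliminaries

**Risk and Soft Minimum.** Given data $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$ and a network $f$, put $f_i(\theta)=y_if(\theta;x_i)$ and
$$
L=\frac1n\sum_{i=1}^ne^{-f_i},\qquad F=\log\frac1{nL},\qquad w_i=e^{F-f_i}.
$$
The weights $w_i$ are positive and sum to one, and
$$
F\le\min_if_i\le F+\log n. \tag{1}
$$

**Definability and Gradient Flow.** As in Cai et al. (2025), we assume throughout that the $f_i$ are locally Lipschitz and definable in an o-minimal structure containing $\exp$. The symbol $\partial$ denotes the Clarke subdifferential, and an *arc* is a locally absolutely continuous curve. A gradient flow is an arc $(\theta_t)_{t\ge0}$ with
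$$
\dot\theta_t\in-\partial L(\theta_t)\quad\text{for almost every }t. \tag{GF}
$$

**Near-Homogeneity.** The class of networks is described by an approximate Euler identity.

**Definition 1** (Near-$M$-homogeneity). For an integer $M\ge1$, the network is *near-$M$-homogeneous* if there are polynomials $p,q$, with nonnegative coefficients and degree at most $M$, such that for all $i$, $\theta$ and $h\in\partial f_i(\theta)$,
$$
|\langle h,\theta\rangle-Mf_i(\theta)|\le p'(\rho),\qquad \|h\|\le q'(\rho),\qquad |f_i(\theta)|\le q(\rho). \tag{2}
$$

## 3 Implicit Bias of Gradient Flow

**Assumption 1** (Near-homogeneous network). The network satisfies Definition 1.

Write $p(x)=\sum_{j=0}^Ma_jx^j$ and set
$$
p_a(x)=\sum_{j=1}^{M-1}\frac{(j+1)a_{j+1}}{M-j}x^j+\frac{a_1}{M-1/2}. \tag{3}
$$

**Normalized and Modified Margins.** The normalized margin $\bar\gamma$ and the modified margin $\gamma$ are
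$$
\bar\gamma=\frac{\min_if_i}{\rho^M},\qquad \gamma=\frac{\alpha}{\rho^M},\qquad\text{where }\alpha=F-p_a(\rho). \tag{4}
$$

**Assumption 2** (Strong separability). At some time $s$ we have $L_s<e^{-p_a(\rho_s)}/n$, that is, $\alpha_s>0$.

**Margin Improvement.** The first theorem is proved in Appendices C.1 and C.2.

**Theorem 3.1** (Risk convergence and margin improvement). *Under Assumptions 1 and 2, (GF) has the following properties.*

- *For all $t\ge s$, $L_t<e^{-p_a(\rho_t)}/n$. With constants depending only on $M$, $q$ and $\gamma_s$,*
$$
L_t\asymp\frac1{t(\log t)^{2-2/M}},\qquad\rho_t\asymp(\log t)^{1/M}.
$$
- *For $t\ge s$, the margin $\gamma_t$ is positive, nondecreasing and bounded, and*
$$
\gamma_t\le\bar\gamma_t\le(1+\epsilon_t)\gamma_t,\qquad\epsilon_t=\frac{\log n+p_a(\rho_t)}{\alpha_t}=O\big((\log t)^{-1/M}\big).
$$

The word "increasing" in the original statement has to be read as nondecreasing. For example, $\gamma_t\equiv1$ when $n=M=1$, $f_1(\theta)=\theta$ and $p=0$.

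**Directional Convergence.** The second theorem is proved in Appendix C.3.

**Theorem 3.2** (Directional convergence). *Under Assumptions 1 and 2, the curve $(u_t)_{t\ge s}$ has finite length. In particular, $u_*=\lim_{t\to\infty}u_t$ exists.*

**KKT Convergence.** The limit is described by the homogenizations $f_i^H(\theta)=\lim_{r\to\infty}f_i(r\theta)/r^M$, which exist under Assumption 1 (Appendix C.4). Consider
$$
\text{minimize }\|\theta\|^2\quad\text{subject to}\quad f_i^H(\theta)\ge1\text{ for all }i. \tag{P}
$$
A feasible $\theta$ is a *KKT point* if there are $\Lambda_i\ge0$ with $\theta=\sum_i\Lambda_i\nabla f_i^H(\theta)$ and $\Lambda_i(f_i^H(\theta)-1)=0$ for all $i$.

**Assumption 3** (Weak-homogeneous gradient). Each $f_i$ is $C^1$, and $G_i(\theta)=\lim_{r\to\infty}\nabla f_i(r\theta)/r^{M-1}$ exists for all $\theta$. Moreover, $\|\nabla f_i(\theta)-G_i(\theta)\|\le R(\rho)$ for a function $R$ with $R(x)=o(x^{M-1})$ as $x\to\infty$.

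**Theorem 3.3** (KKT convergence). *Under Assumptions 1–3, the point $u_*/(\min_if_i^H(u_*))^{1/M}$ is a KKT point of (P).*

The proof is in Appendix C.4. Theorem 3.5 of Cai et al. (2025) prints $f_i$ in place of $f_i^H$ in the scaling factor. This is a misprint: their proof for GD uses $f_i^H$, and for $f_1(\theta)=\theta+1$ the printed point is infeasible.

## 4 Implicit Bias of Gradient Descent

For a stepsize $\eta>0$, consider
$$
\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t). \tag{GD}
$$
For GD, Cai et al. (2025) change $p_a$ slightly: when $M\ge2$ and $0\le x<1$, the monomial $x^1$ in (3) is replaced by $(x^2+1)/2$. We use this version of $p_a$, including in (4), whenever we discuss GD. In our notation, their GD margin is
$$
\hat\gamma=\gamma\,e^{-2/\alpha}.
$$

**Assumption 4** (Strong separability for GD). Each $f_i$ is twice differentiable. For some $A>0$, we have $\|\nabla^2f_i\|\le A(\rho^{M-2}+1)$ if $M\ge2$, and $\|\nabla^2f_i\|\le A$ if $M=1$. If $M\ge2$, the polynomial (3) is nonconstant. At some step $s$,
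$$
L_s<\min\Big\{\frac1{ne^2},\frac1{B\eta}\Big\}e^{-p_a(\rho_s)}. \tag{5}
$$
Here $B$ is a constant depending only on $(M,p,q,A)$, which we fix in (15).

**Theorem 4.1** (Risk convergence and margin improvement for GD). *Under Assumptions 1 and 4, (GD) with any $\eta>0$ has the following properties.*

- *Inequality (5) holds at every step $t\ge s$. With constants depending only on $M$, $q$ and $\hat\gamma_s$,*
$$
L_t\asymp\frac1{\eta t(\log\eta t)^{2-2/M}},\qquad\rho_t\asymp(\log\eta t)^{1/M}.
$$
- *For $t\ge s$, the margin $\hat\gamma_t$ is increasing and bounded, and $\hat\gamma_t\le\bar\gamma_t\le(1+\hat\epsilon_t)\hat\gamma_t$ with $\hat\epsilon_t\to0$. The uncorrected margin $\gamma_t$ is also nondecreasing.*

The last assertion is not part of the original theorem. It is what allows us to treat GF and GD together.

**Theorem 4.2** (Directional and KKT convergence for GD). *Under Assumptions 1 and 4, $\sum_{t\ge s}\|u_{t+1}-u_t\|<\infty$, so $u_*=\lim_t u_t$ exists. If Assumption 3 also holds, then so does the conclusion of Theorem 3.3.*

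Both theorems are proved in Appendix D.

## 5 Conclusion

The implicit bias of near-homogeneous networks follows from four inequalities that GF and GD share. Near-homogeneity says that the radial derivative of the modified margin lies between $0$ and $O(\rho^{-2})$. The lower bound gives margin improvement, in continuous and discrete time. The upper bound makes infinity behave like a finite point in the variable $\rho^{-1/2}$, which gives directional convergence.

## Appendix A. O-minimal Structure

An o-minimal structure is a family of subsets of the spaces $\mathbb R^k$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A map is definable if its graph is.

Any set described by a first-order formula in definable sets is definable. This covers infima of definable families. By Carathéodory's theorem, it also covers the graph of the Clarke subdifferential of a locally Lipschitz definable function.

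We use the following facts. The first is immediate from the definition, and the next two are in Section 4 of van den Dries and Miller (1996).

- **(F1) Dichotomy.** A definable subset of $\mathbb R$ contains, or is disjoint from, some interval $(0,\nu)$.
- **(F2) Monotonicity.** A definable function $(0,\nu)\to\mathbb R$ is $C^1$ and monotone on some interval $(0,\nu')$.
- **(F3) Choice.** If $X\subset(0,\nu)\times\mathbb R^k$ is definable and has a nonempty fiber over every point of $(0,\nu)$, then $X$ contains the graph of a definable map on $(0,\nu)$.
- **(F4) Chain rule along arcs** (Davis et al., 2020, Theorem 5.8). Let $\varphi$ be locally Lipschitz and definable, and let $z$ be an arc. For almost every $t$, we have $(\varphi\circ z)'(t)=\langle g,\dot z_t\rangle$ for all $g\in\partial\varphi(z_t)$.
- **(F5) Clarke's chain rule** (Clarke, 1990, Theorem 2.3.9). If $\psi$ is $C^1$ and $\varphi=(\varphi_1,\dots,\varphi_k)$ is locally Lipschitz, then $\partial(\psi\circ\varphi)\subset\sum_i(\partial_i\psi)(\varphi)\,\partial\varphi_i$.

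In particular, (F5) gives $\partial F\subset\sum_iw_i\,\partial f_i$ and $-\partial L\subset L\,\partial F$.

## Appendix B. Proof Overview

We use one notation for both dynamics.

- For GF, $\mathrm D$ is the time derivative, $\eta=1$, and relations involving $\mathrm D$ hold for almost every $t\ge s$.
- For GD, $\mathrm DX_t=X_{t+1}-X_t$, and integrals over time are sums.

By (F5), both dynamics have the form
$$
\mathrm D\theta_t=\lambda_tg_t,\qquad\lambda_t=\eta L_t,\qquad g_t\in\partial F(\theta_t).
$$
Define the rescaled spherical gradient and the effective stepsize by
$$
\sigma=g_\perp/\rho^{M-1},\qquad\omega=\lambda\rho^{M-2}.
$$
We will show that, from time $s$ on,
$$
\mathrm D\gamma\ge2^{-M-2}\,\omega\|\sigma\|^2, \tag{I1}
$$
$$
\|\mathrm Du\|\le\omega\|\sigma\|, \tag{I2}
$$
$$
-\mathrm D(1/\rho)\ge\frac{\gamma\omega}{2\rho}, \tag{I3}
$$
$$
\tfrac12\lambda\|g\|^2\le\mathrm DF\le2\lambda\|g\|^2. \tag{I4}
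$$
Appendix C.1 proves these inequalities for GF, and Appendix D proves them for GD. Appendices C.2–C.4 deduce the theorems from them and from $\gamma_s>0$. Those three subsections are written for both meanings of $\mathrm D$.

## Appendix C. Proofs for Section 3

Both versions of $p_a$ are semialgebraic, $C^1$, nonnegative, nondecreasing and $O(1+x^{M-1})$. Both satisfy
$$
p'(x)\le Mp_a(x)-xp_a'(x)\le Mp_a(x)\qquad(x\ge0). \tag{6}
$$
Indeed, for (3) the middle term equals $p'(x)+a_1/(2M-1)$. The GD modification adds $\frac{a_2}{M-1}(1-x)(M-(M-2)x)\ge0$ to it on $[0,1)$.

### C.1 Margin Improvement

**Lemma C.1** (The margin in polar coordinates). *Under Assumption 1, for every $\theta$ and $g\in\partial F(\theta)$, we have $F\le q(\rho)$, $\|g\|\le q'(\rho)$ and*
$$
\langle g,\theta\rangle\ge M\alpha. \tag{7}
$$
*Along any arc avoiding the origin, at almost every time and for all $g\in\partial F$,*
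$$
\dot\gamma=\langle\sigma,\dot u\rangle+b\,\frac{\dot\rho}{\rho^2}, \tag{8}
$$
*where $b=b(\theta,g)$ is nonnegative and is bounded on $\{\rho\ge r\}$ for each $r>0$. In particular, $\gamma(\kappa\theta)\ge\gamma(\theta)$ for $\kappa\ge1$ and $\theta\ne0$.*

*Proof.* Write $g=\sum_iw_ih_i$ with $h_i\in\partial f_i(\theta)$. The bounds on $F$ and $\|g\|$ follow from (1) and (2). Since
$$
\sum_iw_if_i-F=-\sum_iw_i\log w_i\in[0,\log n],
$$
(2) gives $-p'(\rho)\le\langle g,\theta\rangle-MF\le p'(\rho)+M\log n$. Adding $Mp_a(\rho)-\rho p_a'(\rho)$ and using (6), we get
$$
0\le\langle g,\theta\rangle-\rho p_a'(\rho)-M\alpha\le M\log n+2Mp_a(\rho).
$$
This implies (7). Let $b$ be the middle expression divided by $\rho^{M-1}$; it has the stated bounds.

Along an arc, $\dot\theta=\dot\rho u+\rho\dot u$ with $\dot u\perp u$. So (F4) gives $\dot F=\dot\rho\langle g,u\rangle+\rho\langle g_\perp,\dot u\rangle$, and differentiating (4) gives (8). The last claim is (8) along a ray. ∎

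**Lemma C.2** (The four inequalities for GF). *Under Assumptions 1 and 2, (GF) satisfies $\alpha_t>0$ and (I1)–(I4) on $[s,\infty)$.*

*Proof.* Let $[s,T)$ be the maximal interval starting at $s$ on which $\alpha_t>0$. On this interval $\theta_t\ne0$ by (7). By (7) and (F4),
$$
\dot\rho=\lambda\langle g,u\rangle\ge M\gamma\omega\rho>0,\qquad\dot u=\frac{\lambda g_\perp}\rho=\omega\sigma,\qquad\dot F=\lambda\|g\|^2.
$$
These relations give (I2)–(I4), and (8) gives $\dot\gamma\ge\omega\|\sigma\|^2$, hence (I1). Thus $\alpha_t=\gamma_t\rho_t^M\ge\alpha_s$ on $[s,T)$, and continuity forces $T=\infty$. ∎

### C.2 Convergence Rates

**Lemma C.3** (Limits). *We have $\gamma_t\uparrow\gamma_*\in(0,\infty)$ and $\rho_t\uparrow\infty$. Moreover, $\sigma_{t_k}\to0$ along some sequence $t_k\to\infty$.*

*Proof.* By (I1) and (I3), $\gamma_t$ and $\rho_t$ are nondecreasing. Also $\gamma_t\le q(\rho_t)/\rho_t^M\le q(\rho_s)/\rho_s^M$, so $\gamma_*$ is finite. If $\rho_t$ were bounded, then $L_t$, and hence the right side of (I3), would be bounded away from zero. This would make $1/\rho_t$ negative eventually, so $\rho_t\to\infty$.

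Once $\rho_t\ge1$, Lemma C.1 gives
$$
\gamma_s\rho^M\le F\le q(1)\rho^M,\qquad M\gamma_s\rho^{M-1}\le\|g\|\le q'(1)\rho^{M-1}. \tag{9}
$$
Therefore $\mathrm D\log\rho\le\lambda\|g\|/\rho\le q'(1)\omega$, and $\int_T^\infty\omega=\infty$ for every $T\ge s$. On the other hand, $\int_s^\infty\omega\|\sigma\|^2<\infty$ by (I1). So $\|\sigma_t\|$ cannot be eventually bounded away from zero. ∎

*Proof of Theorem 3.1.* By (1),
$$
\gamma\le\bar\gamma\le\frac{F+\log n}{\rho^M}=(1+\epsilon_t)\gamma,
$$
and $\epsilon_t=O(1/\rho_t)$ because $\alpha_t\ge\gamma_s\rho_t^M$. Given Lemmas C.2 and C.3, only the rates remain.

Let $\beta=2-2/M$ and $K(x)=ne^xx^{-\beta}$, so that $K(F)=1/(LF^\beta)$. By (I4) and (9),
$$
\mathrm DF\asymp\eta LF^\beta=\eta/K(F).
$$
Since $F_t\to\infty$, this shows $\mathrm DF_t\to0$. Now $K'(x+h)/K(x)\to1$ as $x\to\infty$ and $h\to0$. The chain rule for GF, or the mean value theorem for GD, therefore gives $\mathrm D[K(F)]\asymp\eta$.

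Integrating, we get $K(F_t)\asymp\eta t$, and taking logarithms gives $F_t/\log(\eta t)\to1$. Hence
$$
L_t=\frac1{K(F_t)F_t^\beta}\asymp\frac1{\eta t(\log\eta t)^\beta},\qquad\rho_t^M\asymp F_t\asymp\log\eta t.
$$
The constants come from (I4) and (9). They depend only on $M$, $q$ and a positive lower bound for $\gamma_s$. ∎

### C.3 Directional Convergence

On the definable set $\Omega=\{(\theta,g):\rho\ge\rho_s,\ g\in\partial F(\theta)\}$, consider the definable functions
$$
E=\gamma_*-\gamma+\frac1\rho,\qquad S=\Big(\|\sigma\|^2+\frac1\rho\Big)^{1/2}.
$$
By Lemma C.3, $0<E_t\to0$ and $S_{t_k}\to0$. Adding (I1) and (I3) gives
$$
-\mathrm DE\ge c\,\omega S^2,\qquad c=\min\{2^{-M-2},\gamma_s/2\}. \tag{10}
$$
Let $m(y)$ be the infimum of $S$ over the points of $\Omega$ at which $E=y$.

**Lemma C.4** (Integrability). *For some $\nu>0$, the function $m$ is finite, positive, continuous and nondecreasing on $(0,\nu)$, and $\int_0^\nu\mathrm dy/m(y)<\infty$.*

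*Proof.* We shrink $\nu$ as needed. The definable set $E(\Omega)$ contains every $E_t$, so it contains $(0,\nu)$ by (F1). Thus $m$ is finite and definable there. By (F2) it is continuous and monotone. Since $0\le m(E_{t_k})\le S_{t_k}\to0$, it is nondecreasing.

Note that $\max\{2m(y),y\}>m(y)$. By (F3), there is a definable curve $y\mapsto(\theta(y),g(y))\in\Omega$ on $(0,\nu)$ along which
$$
E=y,\qquad S<\max\{2m(y),y\}.
$$
Put $\tau=\rho^{-1/2}$. By (F2), we may assume that $\tau$ and each coordinate of $u$ are $C^1$ and monotone along this curve. They are bounded, so $\|u'\|+|\tau'|$ is integrable on $(0,\nu)$.

Differentiate $E=y$, using (8) and $-\rho'/\rho^2=2\tau\tau'$. Since $b$ is bounded on $\Omega$, and both $\|\sigma\|$ and $\tau$ are at most $S$, there is a constant $C$ such that
$$
1=-\langle\sigma,u'\rangle+2(b+1)\tau\tau'\le CS\,(\|u'\|+|\tau'|)\quad\text{for almost every }y. \tag{11}
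$$
Hence $1/\max\{2m(y),y\}$ is integrable on $(0,\nu)$.

The function $1/y$ is not integrable at zero, so the definable set $\{y:2m(y)<y\}$ contains no interval $(0,\nu')$. By (F1), $2m(y)\ge y$ for all small $y$. Thus $m$ is positive and $1/m$ is integrable near zero. ∎

*Proof of Theorem 3.2.* The function $\Psi(y)=\int_0^y\mathrm dx/m(x)$ is nonnegative, concave and $C^1$ on $(0,\nu)$. Choose $T$ such that $E_t<\nu$ for $t\ge T$. For such $t$,
$$
-\mathrm D[\Psi(E)]\ge\frac{-\mathrm DE}{m(E)}\ge c\,\omega S\ge c\,\|\mathrm Du\|.
$$
The first step is the chain rule for GF and concavity for GD. The second uses (10) and $m(E)\le S$. The third is (I2).

Integrating gives $\int_T^\infty\|\mathrm Du\|\le\Psi(E_T)/c$. The length on $[s,T]$ is finite as well, since $u$ is an arc or a finite sequence there. ∎

### C.4 KKT Convergence

*Proof of Theorem 3.3.* Let $f_{i,r}(\theta)=f_i(r\theta)/r^M$. For fixed $\theta$, (F4) and (2) give
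$$
\Big|\frac{\mathrm d}{\mathrm dr}f_{i,r}(\theta)\Big|\le\frac{p'(r\rho)}{r^{M+1}}=O(r^{-2})\quad\text{for almost every }r\ge1.
$$
So the limit $f_i^H$ exists, and it is positively $M$-homogeneous.

The limit $G_i$ in Assumption 3 is positively $(M-1)$-homogeneous. Hence
$$
\|\nabla f_{i,r}(\theta)-G_i(\theta)\|\le R(r\rho)/r^{M-1},
$$
which tends to zero locally uniformly on $\mathbb R^N\setminus\{0\}$. Thus $f_i^H$ is $C^1$ on this set, and $f_{i,r}\to f_i^H$ locally uniformly there, together with the gradients. Taking $r=\rho_t$ and evaluating at $u_t\to u_*$, we obtain
$$
\frac{f_i(\theta_t)}{\rho_t^M}\to f_i^H(u_*),\qquad\frac{\nabla f_i(\theta_t)}{\rho_t^{M-1}}\to\nabla f_i^H(u_*). \tag{12}
$$

Since $F_t/\rho_t^M\to\gamma_*$, (1) gives $\min_if_i^H(u_*)=\gamma_*$. Pass to a subsequence of $(t_k)$ along which the weights converge to a probability vector $w^*$. If $f_i^H(u_*)>\gamma_*$, then $F_t-f_i(\theta_t)\to-\infty$, so $w_i^*=0$.

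By (12),
$$
g_{t_k}/\rho_{t_k}^{M-1}\to v:=\sum_iw_i^*\nabla f_i^H(u_*).
$$
Since $\sigma_{t_k}\to0$, the vector $v$ is parallel to $u_*$. Euler's identity gives $\langle v,u_*\rangle=M\gamma_*$, so $v=M\gamma_*u_*$.

Let $\hat\theta=\gamma_*^{-1/M}u_*$. By homogeneity, $\hat\theta$ is feasible, $f_i^H(\hat\theta)=1$ whenever $w_i^*>0$, and
$$
\sum_iw_i^*\nabla f_i^H(\hat\theta)=M\gamma_*^{2/M}\hat\theta.
$$
So $\hat\theta$ is a KKT point, with multipliers $\Lambda_i=w_i^*/(M\gamma_*^{2/M})$. ∎

## Appendix D. Proofs for Section 4

It remains to prove the four inequalities for GD.

**Lemma D.1** (One step of GD). *Suppose Assumption 1 and the Hessian bound in Assumption 4 hold. There is $\delta_0>0$, depending only on $(M,p,q,A)$, with the following property. If $\alpha(\theta)>2$, $\lambda>0$ and*
$$
\delta:=\lambda\rho^{2M-2}\le\delta_0,
$$
*then the step from $\theta$ to $\theta^+=\theta+\lambda g$, with $g=\nabla F(\theta)$, satisfies (I1)–(I4).*

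*Proof.* Below, $C$ denotes constants depending only on $(M,p,q,A)$. We choose $\delta_0$ so that each of the finitely many terms $C\delta$ is at most $1/2$.

**Step 1: the soft minimum and the norm.** By Lemma C.1, $2<\langle g,\theta\rangle\le\rho q'(\rho)$, so $\rho\ge1/C$. Lower powers of $\rho$ can therefore be absorbed into higher ones. We have
$$
\nabla^2F=\sum_iw_i\big(\nabla^2f_i-\nabla f_i\nabla f_i^\top\big)+\nabla F\nabla F^\top.
$$
Consequently,
$$
\sup_{\|z\|\le2\rho}\|\nabla^2F(z)\|\le C\rho^{2M-2},\qquad\frac{\lambda\|g\|}\rho\le C\lambda\rho^{M-2}\le C\delta. \tag{13}
$$
In particular $\|\theta^+\|\le2\rho$, and Taylor's theorem gives
$$
\big|F(\theta^+)-F(\theta)-\lambda\|g\|^2\big|\le C\delta\,\lambda\|g\|^2.
$$
This proves (I4). By (7), $\|\theta^+\|-\rho\ge\lambda\langle g,u\rangle\ge\gamma\omega\rho$. Dividing by $\rho\|\theta^+\|\le2\rho^2$ proves (I3).

**Step 2: the direction.** Factor the step as
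$$
\theta^+=\kappa\xi,\qquad\kappa=1+\frac{\lambda\langle g,u\rangle}\rho,\qquad\xi=\theta+\mu g_\perp,\qquad\mu=\frac\lambda\kappa. \tag{14}
$$
By (7) and (13), $1\le\kappa\le2$, so $\lambda/2\le\mu\le\lambda$. The angle between $\theta$ and $\theta^+$ is $\arctan(\mu\|g_\perp\|/\rho)\le\omega\|\sigma\|$. This proves (I2).

**Step 3: the margin.** Since $g_\perp$ is orthogonal to $\theta$, and $\|\xi\|\le\|\theta^+\|$,
$$
\rho\le\|\xi\|\le2\rho,\qquad\|\xi\|-\rho\le\frac{\mu^2\|g_\perp\|^2}{2\rho}.
$$
Let $V(x)=\gamma(\theta)x^M+p_a(x)$, so that $V(\rho)=F(\theta)$. Because $\gamma(\theta)\le q(\rho)/\rho^M\le C$, we have $V'\le C\rho^{M-1}$ on $[\rho,2\rho]$. Taylor's theorem and (13) now give
$$
\begin{aligned}
\|\xi\|^M\big(\gamma(\xi)-\gamma(\theta)\big)
&=\big[F(\xi)-F(\theta)\big]-\big[V(\|\xi\|)-V(\rho)\big]\\
&\ge\mu\|g_\perp\|^2\big(1-C\mu\rho^{2M-2}-C\mu\rho^{M-2}\big)\\
&\ge\mu\|g_\perp\|^2(1-C\delta)\ \ge\ \tfrac14\lambda\|g_\perp\|^2.
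\end{aligned}
$$
By Lemma C.1, $\gamma(\theta^+)=\gamma(\kappa\xi)\ge\gamma(\xi)$. Hence
$$
\gamma(\theta^+)-\gamma(\theta)\ge\frac{\lambda\|g_\perp\|^2}{4(2\rho)^M}=2^{-M-2}\omega\|\sigma\|^2,
$$
which is (I1). ∎

*Proof of Theorems 4.1 and 4.2.* Set
$$
B=\delta_0^{-1}\sup_{x>0}x^{2M-2}e^{-p_a(x)}. \tag{15}
$$
The supremum is at most $1$ if $M=1$. It is finite if $M\ge2$, because $p_a$ then grows at least linearly.

Since $Le^{p_a(\rho)}=e^{-\alpha}/n$, inequality (5) at step $t$ is equivalent to
$$
\alpha_t>\max\{2,\log(B\eta/n)\}.
$$
It also gives $\lambda_t\rho_t^{2M-2}\le\rho_t^{2M-2}e^{-p_a(\rho_t)}/B\le\delta_0$. So if (5) holds at step $t$, Lemma D.1 gives (I1)–(I4) at that step. Then neither $\gamma$ nor $\rho$ decreases, so $\alpha_{t+1}\ge\alpha_t$ and (5) holds at step $t+1$. By induction, (5) and (I1)–(I4) hold for all $t\ge s$.

Appendices C.2–C.4 now apply. They give Theorem 4.2, the monotonicity and boundedness of $\gamma_t$, and the rates, with $\hat\gamma_s\le\gamma_s$ as the lower bound in the constants.

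Finally, (I1), (I3) and Lemma C.3 show that $\alpha_t=\gamma_t\rho_t^M$ increases strictly to infinity. Hence $\hat\gamma_t=\gamma_te^{-2/\alpha_t}$ is increasing and bounded, and
$$
\hat\gamma_t\le\bar\gamma_t\le(1+\epsilon_t)e^{2/\alpha_t}\,\hat\gamma_t,
$$
where $(1+\epsilon_t)e^{2/\alpha_t}\to1$. This completes the proof of Theorem 4.1. ∎
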